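# The number of inequalities needed to realize the efficient structure of a multiple objective linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objective-space methods read the efficient faces of a multiple objective linear program from an inequality description of a polyhedron with the same efficient structure. We determine how large that polyhedron must be in the worst case when only the combinatorial type of the structure is prescribed, so that the coordinates, the dimension and the objectives may all be changed. For bounded efficient sets with at most $f$ faces, all of dimension at most $d$, the answer is $\Theta(f^{d+2})$ facets for every fixed $d\ge 10$. It is $f^{\Theta(\log f)}$ when $d$ is unrestricted. The number of objectives in the examples grows with $f$, as it must. The same bounds hold for pointed polyhedra with a prescribed complex of bounded faces.

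*Keywords:* Multiple criteria linear programming; Maximal efficient faces; Bounded subcomplex; Lower bounds

## 1. Introduction

Several methods for the multiple objective linear program

$$\text{(MOLP)}\qquad \text{Minimize } Cx \quad\text{subject to } x\in X,$$

with $X$ a polyhedron and $C$ a $k\times n$ matrix, work with the objective set $Y=C[X]$. They first describe a polyhedron with the same efficient structure as $Y$, often $\tilde Y=Y+\mathbb R^k_+$ [2,3,5,8]. From such a description, Dauer and Gallagher [5] characterize the maximal efficient faces $F$ of dimension $k-|\mathrm{id}(F)|$, where $\mathrm{id}(F)$ indexes the inequalities active on $F$. Their Algorithm MEF lists the maximal efficient faces of dimensions $k-1$ and $k-2$.

This approach meets two obstacles. The inequality system may be large, and a maximal efficient face may have more active inequalities than its codimension [5, Example 3.6]. One could hope to remove both by choosing a better polyhedron. Since the output is a list of faces, it would suffice for the new polyhedron to have combinatorially the same efficient faces. It could lie in another space and carry other objectives. We call such a polyhedron a *model* of the efficient structure.

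The purpose of this paper is to show that this freedom does not help in the worst case. The main result is Theorem 3.5. For all $d\ge10$ and $q\ge2$, it gives an efficient structure of dimension $d$ with $O(2^d dq)$ faces, every model of which has at least $q^{d+2}$ facets. Moreover, $q$ of its maximal efficient faces each lie in at least $q^{d+1}$ facets of every model. For fixed $d$ and bounded efficient sets, a model of the form $\tilde Y$ gives a matching upper bound (Proposition 2.3). We measure size by the number of all efficient faces because a single efficient face can be an arbitrary polytope [12].

The closest earlier work concerns the bounded faces of polyhedra. Herrmann, Joswig and Pfetsch [9] compute these faces from incidence data. Eppstein and Löffler [7] show that a polyhedron with $m$ facets and bounded faces of dimension at most $d$ has $O(m^d)$ vertices. The resulting lower bound on $m$ is at most linear in the size of the complex, and we know of no earlier superlinear bound that follows from the combinatorial type alone. Conforti, Di Summa and Faenza [4] obtain many facets from two small polytopes by making one choice from each of several classes. We count facets in the same way, but in their setting the coordinates are prescribed.

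Three of our tools are borrowed: von Staudt's encoding of arithmetic by incidences, Lawrence extensions (see [1,13] for both), and hiding sets [11]. The usual Lawrence argument uses faces whose dimension grows with the size of the encoded configuration. The main work here is to make do with faces of dimension at most 10, and to make those faces efficient without making many others efficient.

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 gives the consequences for objective-space methods, and Section 5 lists the remaining questions.

## 2. Models of an efficient structure

For a polyhedron $P\subseteq\mathbb R^n$ and a matrix $C$, let $\mathcal E(P,C)$ be the set of nonempty faces of $P$ that are efficient for minimizing $Cx$. For a polyhedron in objective space, $C$ is the identity $I$. A point is efficient if, and only if, it minimizes $\lambda^{\mathrm T}Cx$ over $P$ for some $\lambda>0$ [10]. Hence every efficient face lies in the optimal face of such a function, and every maximal efficient face equals one.

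An *efficient structure* is a family $\Delta=\mathcal E(P,C)$ whose union is nonempty and bounded. Its dimension is the largest dimension of its faces. A *model* of $\Delta$ is a pair $(P',C')$ with a bijection $\Delta\to\mathcal E(P',C')$ that preserves dimension and preserves inclusion in both directions. The efficient faces of a model are polytopes, since each has a vertex and each efficient edge has two. Let $m(\Delta)$ be the least number of facets of a model of $\Delta$.

We identify $x\in P$ with $(x,1)\in\mathbb R^{n+1}$ and write $\tau$ for the last coordinate. A linear functional on $\mathbb R^{n+1}$ is *valid* if it is nonnegative on $P$. It is a *weight* if it has the form $\lambda^{\mathrm T}Cx+\kappa\tau$ with $\lambda>0$ and $\kappa\in\mathbb R$. Weights are closed under positive combinations and under adding multiples of $\tau$.

The first lemma is in the spirit of the characterizations in [6].

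**Lemma 2.1.** *Suppose the efficient set of $(P,C)$ is nonempty and bounded. If a weight $w$ vanishes on a maximal efficient face $F$, then $w$ is valid and its zero set in $P$ is $F$.*

**Proof.** Let $w_0$ be a valid weight with zero set $F$. Let $t$ be the largest number in $[0,1]$ for which $w_t=(1-t)w_0+tw$ is valid. The zero set of $w_t$ is an efficient face containing $F$, so it equals $F$. Thus $w_t$ is positive on the vertices outside $F$ and on the extreme rays of $P$. There are finitely many of these, so $t$ could be increased unless $t=1$. □

The second lemma turns a list of functionals into objectives.

**Lemma 2.2.** *Let $Q\subseteq\mathbb R^D$ be a polytope and $\mathcal F$ a family of its faces, closed under taking nonempty subfaces. Let $w_1,\dots,w_N$ be linear functionals such that the optimal face of each convex combination belongs to $\mathcal F$. Then there is an injective linear map $C$ with $N+2D$ rows such that $\mathcal E(Q,C)$ is contained in $\mathcal F$ and contains the optimal face of every $w_i$.*

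**Proof.** Let $\bar w$ be the average of the $w_i$, and let $\xi_1,\dots,\xi_D$ be the coordinate functionals. For small $\delta>0$, take the rows
$$w_i-\delta\bar w\quad(i\le N),\qquad \bar w\pm\delta\xi_l\quad(l\le D).$$
This map is injective. The rows sum to a positive multiple of $\bar w$, so $w_i=(w_i-\delta\bar w)+\delta\bar w$ is a strictly positive combination of the rows.

The functionals whose optimal face belongs to $\mathcal F$ form an open set. This set contains the compact set $\operatorname{conv}\{w_1,\dots,w_N\}$. For small $\delta$ it therefore contains every convex combination of the rows. □

**Proposition 2.3.** *Let $\Delta$ be an efficient structure with $f$ faces and dimension $d$.*

(a) *If $\Delta=\mathcal E(Y,I)$ for a polytope $Y\subseteq\mathbb R^k$, then $\tilde Y$ has at most $fk^{d+1}$ facets.*

(b) *In every case, $\Delta$ has a model $(\tilde Y,I)$, with $Y$ a polytope, that has at most $3^{d+1}f^{d+2}$ facets.*

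**Proof.** (a): Every point of $\tilde Y$ is an efficient point plus a nonnegative vector. So a facet whose normal has support $S$ is a union of sets $F+\operatorname{cone}\{e_i:i\notin S\}$ with $F\in\Delta$. One of these has dimension $k-1$. Hence $1\le|S|\le d+1$, and the pair $(F,S)$ determines the facet.

(b): Let $\Delta=\mathcal E(P,C)$, and let $Q$ be the convex hull of the efficient set, taken in its affine hull. Its dimension is less than $f$. For each maximal efficient face, choose a function $\lambda^{\mathrm T}Cx$, $\lambda>0$, with that optimal face. A convex combination of these functions is bounded below on $P$. Its optimal face belongs to $\Delta$ and is also its optimal face on $Q$.

Lemma 2.2 now gives an injective $C'$ with at most $3f$ rows and $\mathcal E(Q,C')=\Delta$. Apply (a) to $Y=C'[Q]$, which has the same efficient faces as $\tilde Y$. □

## 3. An efficient structure with no small model

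Fix integers $s\ge11$ and $q\ge2$, and put $K=8s$. The structure will have dimension $s-1$.

We first define a set $V$ of vectors whose linear relations will force many facets. We then add small faces that record these relations combinatorially, and finally we choose the objectives.

A subset $Z$ of a finite set of vectors is *exposed* if some linear functional vanishes on $Z$ and is positive on the remaining vectors. Every subset of a linearly independent exposed set is exposed. We identify the faces of a cone with the sets of generators they contain.

Let $B$ be the vector space with basis $o$ and $u_{ij}$, for $1\le i\le s$ and $1\le j\le q$. Reading the index $i$ modulo $s$, put
$$U_i=\sum_j u_{ij},\qquad U=\sum_iU_i,\qquad a_i=o+U_i,\qquad z=o+\sum_i a_i,$$
$$b_r=a_1+rz+r^2a_2\quad(0\le r\le q),\qquad t_{ij}=K(U-u_{ij})+a_{i+1}-a_i .$$
Let $V$ consist of all the $a_i$, $b_r$, $u_{ij}$ and $t_{ij}$. Note that $b_0=a_1$. The sets
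$$G_{ij}=\{t_{ij}\}\cup\{a_l:l\ne i\}$$
are called *pages*. Each is linearly independent.

The $a_i$ and $b_r$ form the *core*. Its span $B_0$ has basis $z,a_1,\dots,a_s$, and also basis $o,a_1,\dots,a_s$. A cross-section of the cone over the core is an iterated pyramid, with apexes $a_3,\dots,a_s$, over the polygon $b_0,\dots,b_q,a_2$. Its facets are listed below, each with a defining functional that is zero on the $a_l$ not mentioned.

* For $1\le r\le q$, the simplex $F_r=\{b_{r-1},b_r,a_3,\dots,a_s\}$. Its functional $\phi_r$ has values $r(r-1),\,1-2r,\,1$ on $a_1,z,a_2$. Hence $\phi_r(o)=-r(r+1)$.
* The simplex $\{b_q,a_2,\dots,a_s\}$, with values $q,-1$ on $a_1,z$.
* For $l\ge3$, the core without $a_l$, with values $1,0$ on $a_l,z$.
* The *top facet* $\{a_1,\dots,a_s\}$, with value $1$ on $z$.

The facets other than the top facet are called *lower facets*. For $v\in V$, let $Z(v)=\{v,a_{s-1},a_s\}$, except that $a_i$ is left out when $v=t_{ij}$.

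**Lemma 3.1.** *The pages, the lower facets, and all subsets of the sets $Z(v)$ are exposed in $V$.*

**Proof.** For $G_{ij}$, let $\varepsilon=1/(K(sq-1))$. Put $w(o)=-q\varepsilon$ and $w(u_{ij})=1+\varepsilon$, and give every other $u_{lh}$ the value $\varepsilon$. Then $w$ vanishes on $G_{ij}$ and $w(a_i)=1$. Also $w(z)=1-q\varepsilon>0$, and every other $t_{lh}$ has value at least $K-1$. So $w$ exposes $G_{ij}$.

The functional $w$ of a lower facet has $w(z)\le0$. Thus $-w(o)=\sum_lw(a_l)-w(z)$ is positive and at least every $w(a_i)$. The same is then true of each $w(U_l)=w(a_l)-w(o)$. Extend $w$ to $B$ by $w(u_{lj})=w(U_l)/q$. Then $w(t_{ij})\ge Kw(U_{i+1})-w(a_i)>0$, as required.

If $v$ is not one of the $u_{ij}$, then $Z(v)$ lies in a page or in some $F_r$. For $v=u_{ij}$, put $w(o)=-1$ and $w(u_{ij})=0$. Give the other $u_{lh}$ positive values so that $w(U_l)$ is $1$ for $l\ge s-1$ and $2$ otherwise. Then $w(z)=s-3>0$, and every $t_{lh}$ has value at least $K-1$. So $w$ exposes the linearly independent set $Z(v)$. □

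We next record the linear relations in $V$. The *initial vectors* $a_1$ and $u_{ij}$ form a basis of $B$. All of $V$ can be computed from them by $O(sq\log s)$ additions and subtractions: use doubling to multiply by $K$, and use $b_r-b_{r-1}=z+(2r-1)a_2$. Fix such a computation. Let $\Sigma$ consist of the vectors occurring in it, their negatives, and $0$. We regard each step as an addition $x+y$ with $x,y\in\Sigma$.

Choose affinely independent $c_1,\dots,c_4\in\mathbb R^3$. In $B\oplus\mathbb R^3$ put
$$c_{\mu\nu}=c_\mu-c_\nu,\qquad [x]_{\mu\nu}=x+c_{\mu\nu}\qquad(x\in\Sigma,\ \mu\ne\nu).$$
The vectors $[x]_{\mu\nu}$ with $\mu<\nu$ are the *auxiliary points*. Since $[x]_{\nu\mu}=-[-x]_{\mu\nu}$, we use either vector to name the same point.

A *figure* is a set of one of two kinds. The first kind is
$$\{c_{12},\,y,\,c_{12}+y\},\qquad y=c_{23},\ c_{24},\ \text{or an initial vector}. \tag{1}$$
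The second kind consists of the five terms of one of the following identities, in which $\mu,\nu,\kappa,\rho$ are distinct:
$$c_{34}=c_{31}+c_{14}=c_{32}+c_{24}, \tag{2}$$
$$[v]_{\mu\kappa}=v+c_{\mu\kappa}=[v]_{\mu\nu}+c_{\nu\kappa},\qquad [v]_{\kappa\nu}=v+c_{\kappa\nu}=[v]_{\mu\nu}+c_{\kappa\mu}, \tag{3}$$
$$[x+y]_{\mu\nu}=[x]_{\mu\kappa}+[y]_{\kappa\nu}=[x]_{\mu\rho}+[y]_{\rho\nu}, \tag{4}$$
$$v=[v]_{12}+c_{21}=[v]_{13}+c_{31}, \tag{5}$$
$$v=[v]_{24}+c_{42}=[v]_{34}+c_{43}. \tag{6}$$
We use (3) for the initial vectors and (4) for the steps of the computation. We use (6) for $v=t_{s1},\dots,t_{sq}$, and (5) for all other $v\in V$. This is von Staudt addition, arranged in the manner of a von Neumann frame [14].

In each identity the five terms span a 3-dimensional space, and the two pairs of summands span distinct planes. A figure contains at most one element of $V$. Its span meets $B$ in the line through that element, or in $\{0\}$ if there is none. For (4), this holds because the span projects onto $\mathbb R^3$.

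For each auxiliary point $p$, add two new basis vectors $e_p,\bar e_p$ to the space, and put
$$\hat p=\{e_p,\ e_p+p,\ \bar e_p,\ \bar e_p+p\}.$$
This is a Lawrence extension performed twice. The second copy will let us recover $p$ from $\hat p$ alone. For a set $S$ of auxiliary points, write $\hat S=\bigcup_{p\in S}\hat p$. Let $\hat V$ be the union of $V$ and all the sets $\hat p$. We shall use the following fact.

$$\text{If $Z$ is exposed in $V$ and $\operatorname{span}S\cap B\subseteq\operatorname{span}Z$, then $\hat S\cup Z$ is exposed in $\hat V$.} \tag{7}$$

To see this, extend a functional exposing $Z$ to $B\oplus\mathbb R^3$ so that it vanishes on $S$. Give $e_p$ and $\bar e_p$ the value $0$ if $p\in S$, and any sufficiently large value otherwise.

By (7), the cone over $\hat V$ is pointed, each $v\in V$ spans an extreme ray, and each $\hat p$ is a quadrilateral face. So every element of $\hat V$ spans an extreme ray.

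The following exposed sets are called *designated*:

* the pages and the lower facets;
* the sets $\hat S\cup Z(v)$, where $S$ consists of at most three auxiliary points of one figure and $v$ is the element of $V$ in that figure. If there is no such element, take $v=a_s$.

There are $O(sq\log s)$ designated sets. Those of the second type have at most 15 elements and rank at most $3+6+2=11$.

**Proposition 3.2.** *There is a problem (MOLP) over a simplex, with $O(sq\log s)$ variables and objectives, whose objective set $Y$ is affinely isomorphic to a bounded cross-section of the cone over $\hat V$. Its efficient structure $\Delta_{s,q}=\mathcal E(Y,I)$ has the following properties.*

(a) *Every designated set is an efficient face.*

(b) *Every efficient face lies in a designated set or is the top facet of the core.*

(c) *$\Delta_{s,q}$ has dimension $s-1$ and $O(2^ssq)$ faces. The pages and the lower facets are maximal efficient faces.*

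**Proof.** We first assign to each $x\in\hat V$ outside the core an *anchor* $a(x)\in\{a_{s-1},a_s\}$ that belongs to every designated set containing $x$.

For $u_{ij}$ either choice works, and for $t_{ij}$ we take one different from $a_i$. Now let $x\in\hat p$. If the index pair of $p$ is $24$ or $34$, then $p$ shares no figure with any $t_{s-1,j}$, and we take $a_{s-1}$. Otherwise $p$ shares no figure with any $t_{sj}$, and we take $a_s$. This is the reason for separating (5) from (6).

For each designated set $\Gamma$, fix the restriction to $B\oplus\mathbb R^3$ of an exposing functional $w_\Gamma$, as in the proof of (7). Let $M$ be the largest of the values $w_\Gamma(a_l)$. Define $\eta$ by
$$\eta(o)=1,\quad \eta(u_{ij})=\theta>0,\quad \eta=0\text{ on }\mathbb R^3,\quad \eta(e_p)=\eta(\bar e_p)=1+|\eta(p)|.$$
Then $\eta$ is positive on $\hat V$, with $\eta(a_l)\ge1$ and $\eta(t_{ij})=K(sq-1)\theta$.

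Choose $\theta$ small, and then choose the free values $w_\Gamma(e_p)$ and $w_\Gamma(\bar e_p)$ large. In this way we obtain $w_\Gamma(x)>M\eta(x)$ whenever $x$ is outside both $\Gamma$ and the core. So for every $x$ outside the core and every $\Gamma$,
$$\frac{w_\Gamma(x)}{\eta(x)}\ \ge\ \frac{w_\Gamma(a(x))}{\eta(a(x))},\qquad\text{with equality only if } x\in\Gamma. \tag{8}$$
Both sides are zero when $x\in\Gamma$.

Let $Q$ be the cross-section $\eta=1$, and minimize a convex combination $w$ of the $w_\Gamma$ over $Q$. Suppose a vertex $x$ outside the core is optimal. By (8), it belongs to every $\Gamma$ that has a positive coefficient. The optimal value is then $0$, and the optimal face lies in each such $\Gamma$.

Otherwise the optimal face is a face of the core. If it were the whole core, then $w$ would be a nonnegative multiple of $\eta$ on $B_0$, giving $w(o)\ge0$. But each $\Gamma$ contains some $a_l$ and at most one $u_{ij}$, so $w_\Gamma(o)=-w_\Gamma(U_l)<0$. Hence the optimal face is a proper face of the core. It lies in a lower facet or is the top facet.

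Lemma 2.2 now gives an injective $C$ for which (a) and (b) hold. The polytope $Y=C[Q]$ is a linear image of the simplex with $|\hat V|$ vertices.

For (c), the pages and the facets of the core have dimension $s-1$. The other designated faces have dimension at most $10\le s-1$. This gives the dimension and the maximality claims. The pages have at most $sq2^s$ faces in all, the core has at most $(2q+6)2^{s-2}$, and every other designated set has at most $2^{15}$. □

For the rest of this section, fix an arbitrary model $(P,C)$ of $\Delta_{s,q}$, with $P\subseteq\mathbb R^n$. Write $x'\in\mathbb R^{n+1}$ for the vertex corresponding to $x$, and use primes for sets in the same way.

For an auxiliary point $p$ in a figure, $\hat p\,'$ is a quadrilateral. Its opposite edges $\{e_p,e_p+p\}'$ and $\{\bar e_p,\bar e_p+p\}'$ span distinct planes in a 3-dimensional space. Let $p'$ be a nonzero vector in the intersection of these planes. It is parallel to none of the four vertices, so $p',e_p',\bar e_p'$ is a basis of the span of $\hat p\,'$.

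**Lemma 3.3.** *If $R$ consists of at most three elements of a figure, then $\operatorname{rank}R'=\operatorname{rank}R$.*

**Proof.** Let $S$ be the set of auxiliary points in $R$, and put $\hat R=\hat S\cup(R\cap V)$. We may assume $S\ne\emptyset$. Let $G$ consist of $\hat S$ together with the element $v\in V$ of the figure, if there is one. By (7), $G$ is a face. It lies in a designated set, so it is efficient. Thus $G$ and $G'$ have the same rank.

The set $\hat R$ is either $G$ or $G\setminus\{v\}$. Deleting a vertex of a polytope lowers the rank exactly when the remaining vertices form a face, and this condition is combinatorial. Hence $\operatorname{rank}\hat R'=\operatorname{rank}\hat R$.

For $p\in S$, the set $G\setminus\{e_p,e_p+p\}$ is a face of $G$, cut out by the $e_p$-coordinate. A functional exposing the corresponding face of $P$ is positive on $e_p'$. It vanishes on all other vectors $e_y'$ and $\bar e_y'$ with $y\in S$. It also vanishes on $R'$, since each $y'$ with $y\in S$ lies in the span of $\{\bar e_y,\bar e_y+y\}'$. The same argument applies to $\bar e_p$. Therefore
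$$\operatorname{rank}\hat R'=\operatorname{rank}R'+2|S|.$$
Since also $\operatorname{rank}\hat R=\operatorname{rank}R+2|S|$, the result follows. □

The next proposition says that every model inherits the linear relations in $V$.

**Proposition 3.4.** *There is a linear map $T:B\to\mathbb R^{n+1}$ such that $Tv=\sigma_vv'$ with $\sigma_v\ne0$ for all $v\in V$. Moreover, $\sigma_v>0$ for all the $a_i$, $b_r$ and $u_{ij}$.*

**Proof.** We define $T$ on $B\oplus\mathbb R^3$. Call $x$ *matched* if $Tx$ is a nonzero multiple of $x'$.

Put $Tc_{12}=c_{12}'$. For each $y$ in (1), Lemma 3.3 gives $(c_{12}+y)'=\alpha c_{12}'+\beta y'$ with $\alpha\beta\ne0$. Put $Ty=(\beta/\alpha)y'$. This defines $T$ on a basis, and all points in (1) are matched.

Consider one of the identities $x=x_1+x_2=x_3+x_4$, and suppose that $x_1,\dots,x_4$ are matched. Three of them are independent, so by Lemma 3.3, $T$ is injective on their span. By the same lemma,
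$$x'\in T[\operatorname{span}\{x_1,x_2\}]\cap T[\operatorname{span}\{x_3,x_4\}]=\mathbb R\,Tx .$$
So $x$ is matched.

Apply this rule first to (2). Then (3), starting from $[v]_{12}$, matches all $[v]_{\mu\nu}$ with $v$ initial. Following the computation, (4) matches all auxiliary points. Finally, (5) and (6) match $V$.

It remains to compare signs. Write $c=c_{12}$ and $Tc=\alpha(e_c+c)'+\beta e_c'$. Let $v$ be one of the $a_i,b_r,u_{ij}$, and put $p=v+c$. By (5) and (7), the set $\hat c\cup\hat p\cup\{v\}$ is an efficient face. The functional with values $1,-1,1,1,0,0$ on $v,c,e_c,\bar e_c,e_p,\bar e_p$ shows that $\hat p\cup\{e_c+c,\bar e_c+c\}$ is a subface.

Let $w$ be a valid functional exposing the corresponding face of $P$. Then
$$0=w(Tp)=\sigma_v\,w(v')+\beta\,w(e_c'),$$
and $w(v')$ and $w(e_c')$ are positive. So $\sigma_v$ has the sign of $-\beta$, which does not depend on $v$. Replace $T$ by $-T$ if necessary. □

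We can now prove the main result.

**Theorem 3.5.** *Let $s\ge11$ and $q\ge2$. Every model of $\Delta_{s,q}$ has at least $q^{s+1}$ facets. Each of its maximal efficient faces $F_1',\dots,F_q'$ lies in at least $q^s$ facets.*

**Proof.** For a functional $w$ on $\mathbb R^{n+1}$ and $x\in B$, abbreviate $w(Tx)$ to $w(x)$. By Proposition 3.4, valid functionals are nonnegative on the $a_i$, $b_r$ and $u_{ij}$, and $\tau$ is positive on them. By Lemma 2.1 applied to $F_1'$,
$$\text{no weight vanishes on all of }B_0. \tag{9}$$

Let $w_{ij}$ be a valid weight whose zero set is the page $G_{ij}'$, scaled so that $w_{ij}(a_i)=1$. It vanishes on $t_{ij}$ and on the $a_l$ with $l\neq i$. Hence
$$w_{ij}(U-u_{ij})=\frac1K,\qquad -\frac1K\le w_{ij}(o)=-w_{ij}(U_{i+1})\le0. \tag{10}$$

*Step 1. A valid inequality for each choice of pages.* Fix $J=(j_1,\dots,j_s)\in\{1,\dots,q\}^s$, and write $w_i=w_{ij_i}$. The weight
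$$\psi_0=\sum_i\tau(a_i)w_i-\tau$$
vanishes on every $a_i$. We claim that $\beta:=\psi_0(o)=\psi_0(z)$ is negative.

By (9), $\beta\ne0$. Suppose $\beta>0$. Then $\psi_0$ restricts on $B_0$ to a functional defining the top facet of the core. Each lower facet is a maximal efficient face, so its functional is also the restriction of a weight. Since $\tau$ is positive on the core, its restriction to $B_0$ is a nonzero nonnegative combination of the facet functionals. Thus some weight $w$ agrees with $\tau$ on $B_0$, and $w-\tau$ contradicts (9). This proves the claim.

For $1\le r\le q$, put
$$\alpha=\frac{-\beta}{r(r+1)+r(r-1)w_1(o)+w_2(o)},\qquad \psi_{J,r}=\psi_0+\alpha\bigl(r(r-1)w_1+w_2\bigr).$$
By (10), $\alpha>0$, so $\psi_{J,r}$ is a weight. It agrees with $\alpha\phi_r$ on $o,a_1,\dots,a_s$, and hence on $B_0$. It therefore vanishes on $F_r'$, and by Lemma 2.1 it is valid.

*Step 2. A vector that violates it.* Write $\psi=\psi_{J,r}=\sum_i\lambda_iw_i-\tau$, where $\lambda_i=\tau(a_i)+\alpha\phi_r(a_i)>0$. Put
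$$\Lambda=\sum_i\lambda_i,\qquad \gamma=-\psi(o)=\alpha r(r+1),\qquad R_J=U-\sum_iu_{ij_i}.$$
The definition of the $\lambda_i$ and (10) give
$$\Lambda\le s\tau(o)+\tau(U)+\gamma,\qquad \tau(o)\le\gamma\le\tau(o)+\frac{\Lambda}{K}. \tag{11}$$
Since $w_i(R_J)\le w_i(U-u_{ij_i})=1/K$, we also have
$$\psi(R_J)+\tau(R_J)\le\frac{\Lambda}{K}, \tag{12}$$
and both terms on the left are nonnegative.

Let $\Lambda^*$ be the largest value of $\Lambda$ over all pairs $(J,r)$. Applying (12) to $J=(1,\dots,1)$ and $J=(2,\dots,2)$ gives $\tau(U)\le2\Lambda^*/K$. Then (11) gives
$$\Lambda^*\le(s+1)\tau(o)+3\Lambda^*/K .$$
As $K=8s$, it follows that $0<\Lambda^*\le2s\,\tau(o)$. So the vector $x_J=2R_J+o$ satisfies
$$\psi_{J,r}(x_J)\le\frac{2\Lambda^*}{K}-\tau(o)\le-\frac{\tau(o)}2<0 .$$

*Step 3. Counting facets.* By linear programming duality, $\psi_{J,r}$ is a nonnegative combination of the functionals of the facets containing $F_r'$, plus a functional vanishing on $P$. The last term vanishes on $T[B]$, because $V$ spans $B$. So some facet containing $F_r'$ has a valid functional $h$ with $h(x_J)<0$. We show that this facet determines both $r$ and $J$.

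Since $h(R_J)\ge0$, we have $h(o)<0$. Any two of $F_1,\dots,F_q$ together span $B_0$, which contains $o$. Hence $h$ vanishes on only one of them, and $r$ is determined.

If $J$ and $\bar J$ differ in position $i$, then $R_J+R_{\bar J}-U_i$ is a nonnegative combination of the $u_{lj}$. Since
$$x_J+x_{\bar J}=2a_i+2(R_J+R_{\bar J}-U_i),$$
no valid functional is negative on both $x_J$ and $x_{\bar J}$. So $J$ is determined as well.

The $q^{s+1}$ pairs $(J,r)$ thus give distinct facets, and $q^s$ of these contain each $F_r'$. □

## 4. Application to objective-space methods

Let $M_d(f)$ be the largest value of $m(\Delta)$ over efficient structures with at most $f$ faces and dimension at most $d$. Let $M(f)$ be the largest value with no restriction on the dimension.

**Corollary 4.1.** (a) *For every fixed $d\ge10$, $M_d(f)=\Theta(f^{d+2})$.*

(b) $f^{(1/4-o(1))\log_2f}\le M(f)\le f^{(1+o(1))\log_2f}$.

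**Proof.** Let $c$ be a constant such that $\Delta_{s,q}$ has at most $c2^ssq$ faces, and put $q=\lfloor f/(c2^ss)\rfloor$. The lower bounds follow from Theorem 3.5, with $s=d+1$ in (a) and $s=\lfloor\frac12\log_2f\rfloor$ in (b). The upper bounds follow from Proposition 2.3(b). For (b), we also use that a $d$-dimensional polytope has at least $2^{d+1}-1$ nonempty faces. □

**Corollary 4.2.** *The bounds of Corollary 4.1 also hold for the least number of facets of a pointed polyhedron whose complex of bounded faces has a prescribed realizable combinatorial type.*

**Proof.** Let $P=\{x:Hx\ge g\}$ be pointed, and take the rows of $H$ as objectives. A point $x$ is dominated exactly when $x-y\in P$ for some nonzero recession direction $y$. This happens exactly when the smallest face containing $x$ is unbounded. So the complex of bounded faces is $\mathcal E(P,H)$.

Conversely, if $Y$ is a polytope, then $\mathcal E(Y,I)$ is the complex of bounded faces of $\tilde Y$. Theorem 3.5 and Proposition 2.3(b) therefore both apply. □

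The output of Algorithm MEF concerns only maximal faces. Measured against these, the lower bound is nearly exponential.

**Corollary 4.3.** *For every large $N$ there is a problem (MOLP) with a bounded feasible set and at most $N$ variables, constraints, objectives and maximal efficient faces. Each maximal efficient face of its objective set $Y$ has at most $N$ vertices and facets. Every model of $\mathcal E(Y,I)$ has $2^{\Omega(N/\log N)}$ facets.*

**Proof.** Take $q=2$ and $s$ a small multiple of $N/\log N$. By Proposition 3.2, each maximal efficient face is a designated set or the top facet of the core. It is therefore a simplex, an iterated pyramid over a quadrilateral, or a polytope with at most 15 vertices. Now apply Theorem 3.5. □

**Remarks 4.4.** (a) Consider any method that, like that of [5], first writes down the inequalities of a polyhedron with the required efficient structure. By Corollaries 4.1(b) and 4.3, the number of inequalities cannot be bounded by a polynomial in the dimensions of the problem and the number of efficient faces. No complexity assumption is involved.

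(b) The efficient set in [5, Example 3.6] is a segment, and its degeneracy disappears in a model with two objectives. In contrast, $|\mathrm{id}(F_r')|\ge q^s$ in every model of $\Delta_{s,q}$. The characterization in [5, Theorem 3.3] can cover these faces only in a model with more than $q^s$ objectives.

(c) The number of objectives must grow in any superlinear example. For a polytope $Y$ with $k$ fixed, Proposition 2.3(a) gives a model with $O(f)$ facets.

(d) The feasible simplex in Proposition 3.2 has few facets, and its maximal efficient faces correspond one-to-one to those of $Y$ [5, Proposition 2.1]. It is not a model, since each quadrilateral of $Y$ is the image of a tetrahedron. So the lower bound fails if only the incidences between vertices and maximal efficient faces are prescribed.

(e) Suppose all faces of $\Delta$ are simplices. Take the polytope $Q$ from the proof of Proposition 2.3(b), and a simplex whose vertices map bijectively to those of $Q$. This simplex, with the composed objectives, is a model with at most $f$ facets. In particular $M_1(f)\le f$, so Corollary 4.1(a) needs some restriction on $d$.

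## 5. Summary and conclusion

The combinatorial type of a bounded efficient set can by itself force a large inequality system and highly degenerate maximal efficient faces. For a structure with $f$ faces and fixed dimension $d\ge10$, the smallest model has $\Theta(f^{d+2})$ facets in the worst case. A model of the form $Y+\mathbb R^k_+$ always achieves this order after a suitable choice of objectives. Without a bound on $d$, the worst case is $f^{\Theta(\log f)}$.

Two questions remain. The threshold 10 comes from the faces used to record additions, and we have not determined $M_d(f)$ for $2\le d\le9$. We have also not determined the constant in the exponent of $M(f)$, for which Corollary 4.1(b) gives the bounds $1/4$ and $1$.
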